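# Online Subspace Tracking with Optimal Dependence on the Noise Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online de-noising of an arbitrary stream of $m$ points whose clean parts lie in an unknown subspace of dimension $k$. The known loss bound, due to Crammer, charges the learner for the entire energy of the noise. We give a deterministic algorithm that pays, up to a factor $1+\epsilon$, only for the $O(\frac k\epsilon\log\frac m{\epsilon k})$ largest eigenvalues of the noise covariance, in any ambient dimension. We prove that this number of eigenvalues is optimal for long streams. We also describe a self-tuning variant and use it to determine the minimax loss, up to universal constants, for every noise spectrum.

## 1 Introduction and Problem Setting

A signal that lies near a low-dimensional subspace can be cleaned by projecting it onto that subspace. The projection keeps the signal and discards the noise in all other directions. We ask how much of this benefit survives when the subspace is unknown, the points must be cleaned as they arrive, and no statistical assumptions are made.

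We use the model of Crammer [1]. The input is a sequence $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ with $\|\mathbf x_i\|\le R$. An unknown orthogonal projection $Q$ splits each point into a clean part $\mathbf y_i=Q\mathbf x_i$ and noise $\boldsymbol\nu_i=\mathbf x_i-\mathbf y_i$. In round $i$ the learner commits to a matrix $P_i$, receives $\mathbf x_i$ and outputs $P_i\mathbf x_i$. It never sees a clean point. Its loss and the noise covariance are
$$L=\sum_{i=1}^m\|P_i\mathbf x_i-\mathbf y_i\|^2,\qquad N=\sum_{i=1}^m\boldsymbol\nu_i\boldsymbol\nu_i^\top .$$
Let $\lambda_1(N)\ge\lambda_2(N)\ge\cdots$ be the eigenvalues of $N$. The main theorem of [1] states that a gradient algorithm, GST, satisfies
$$L\le \operatorname{rank}(Q)R^2+\sum_{j=1}^d\lambda_j(N).\tag{1}$$
The sum in Eq. (1) is the loss of the filter $P_i=I$. The bound therefore does not certify that any noise is removed.

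Our main result (Theorem 1) does. Given $k\in\{1,\dots,d\}$ and $\epsilon\in(0,1]$, our algorithm chooses orthogonal projections $P_i$ such that, for every $Q$ of rank at most $k$,
$$L\le(1+\epsilon)\Big(kR^2+\sum_{j=1}^n\lambda_j(N)\Big),\qquad n=k+\Big\lfloor\frac{26k}{\epsilon}\ln\Big(1+\frac{3m}{\epsilon k}\Big)\Big\rfloor.\tag{2}$$
For $\operatorname{rank}(Q)=k$ this is never more than $1+\epsilon$ times Eq. (1). For isotropic noise and $d\ge n$, the noise term shrinks by a factor of order $d/n$. Both the rank bound and the slack $\epsilon$ turn out to be unavoidable. A second algorithm adapts the number of eigenvalues to the signal-to-noise ratio (Theorem 2). We then show that $n$ in Eq. (2) has the optimal order (Theorem 3), and we find the minimax loss for every noise spectrum (Theorem 4).

Earlier work on online PCA with arbitrary inputs is of two kinds. Regret-minimizing algorithms [2, 3] compete with the best fixed subspace in compression loss. Algorithms of the second kind grow a subspace as the data arrive [4, 5, 6]. Both kinds measure the distance to the *noisy* points. Through the triangle inequality, their squared-error guarantees give bounds on $L$ that still contain all of $\operatorname{Tr}N$. The spectral guarantee of Karnin and Liberty [5] contains a term proportional to the energy of the signal. Robust subspace tracking (e.g. [7]) does measure the distance to the clean points, but under a statistical model. The closest result to ours is for the batch problem, where Luo, Han and Zhang [8] show that the truncated SVD has loss at most $5\sum_{j\le k}\lambda_j(N)$, which is optimal up to a constant. We know of no earlier online analogue.

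We borrow from [4, 5] the rule of adding the top eigenvector of a residual covariance when its eigenvalue reaches a threshold. We also use a log-determinant argument familiar from online regression [9]. The new ingredients are a threshold that moves in both directions, and an analysis in which the energy filtered out pays for the signal that is lost.

**Notation:** For a positive semidefinite (PSD) matrix $A$ we write $\Lambda_n(A)=\sum_{j\le n}\lambda_j(A)$, with $\lambda_j(A)=0$ for $j>d$. Singular values $\sigma_j$ are ordered and padded in the same way. We use three standard facts [10].

- *Ky Fan:* $\Lambda_n(A)$ is the maximum of $\operatorname{Tr}(\Pi A)$ over orthogonal projections $\Pi$ of rank at most $n$.
- *Interlacing:* if $\operatorname{rank}(Q)\le k$, then $\lambda_{j+k}(A)\le\lambda_j\big((I-Q)A(I-Q)\big)\le\lambda_j(A)$.
- *Mirsky:* $\sum_{a\le k}(\sigma_a(X)-\sigma_a(Y))^2\le\sum_{a\le k}\sigma_a(X-Y)^2$. This is Mirsky's inequality for the unitarily invariant norm $(\sum_{a\le k}\sigma_a^2)^{1/2}$.

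## 2 Volume Threshold Algorithm

The algorithm maintains a growing subspace. It admits a direction once the energy filtered out along it reaches a threshold. A low threshold admits too much noise, and a high one loses too much signal. We therefore raise the threshold with each admitted direction, and lower it as the volume spanned by the $k$ leading components of the data grows.

It is convenient to feed each point in gradually. For $t\in(i-1,i]$ let $\mathbf x(t)=\mathbf x_i$, and define $\mathbf y(t)$ and $\boldsymbol\nu(t)$ likewise. Given a scale $\theta>0$, put
$$C(t)=\int_0^t\mathbf x(s)\mathbf x(s)^\top ds,\qquad V(t)=\prod_{a=1}^k\Big(1+\frac{\lambda_a(C(t))}{\theta}\Big)^{1/k}.$$
The function $V$ is continuous and nondecreasing, with $V(0)=1$. We fix the constants
$$\delta=\frac{\epsilon}{2+\epsilon},\qquad\beta=\frac{\delta}{4k},\qquad\tau_0=\frac{\beta\delta k\theta}{1+\beta}.$$

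Start with $t_0=0$ and $\Pi_0=0$. For $j\ge1$, let $t_j$ be the first time $t\ge t_{j-1}$, if there is one, at which
$$\lambda_1\big((I-\Pi_{j-1})C(t)(I-\Pi_{j-1})\big)=\frac{\tau_0(1+\beta)^j}{V(t)}.\tag{3}$$
Call the common value $\tau_j$, let $\mathbf u_j$ be a corresponding unit eigenvector, and set $\Pi_j=\Pi_{j-1}+\mathbf u_j\mathbf u_j^\top$. Since $\tau_j>0$, the vectors $\mathbf u_j$ are orthonormal.

At time $t_{j-1}$ the left side of Eq. (3) is at most $\tau_{j-1}$, while the right side is $(1+\beta)\tau_{j-1}$. The left side minus the right side is continuous and nondecreasing. Hence $t_j>t_{j-1}$, and a crossing is detected by testing at the end of each round. We assume that eigenvectors and roots of this monotone scalar equation are computed exactly. We call the algorithm VST, for Volume-threshold Subspace Tracker (Fig. 1).

> **Parameters:** $k$; $\epsilon\in(0,1]$; $\theta>0$
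>
> **Initialize:** $j=1$, $t_0=0$, $\Pi_0=0$
>
> **Loop:** For $i=1,\dots,m$
> - Set $P_i=\Pi_{j-1}$, receive $\mathbf x_i$ and output $P_i\mathbf x_i$.
> - While Eq. (3) has a root in $[t_{j-1},i]$, compute $t_j,\mathbf u_j,\Pi_j$ and increase $j$ by one.

**Fig. 1.** The VST algorithm

### 2.1 Analysis

The analysis does not need the noise to be orthogonal to the signal. In this section we assume only that $\mathbf x_i=\mathbf y_i+\boldsymbol\nu_i$, that $\|\mathbf x_i\|,\|\mathbf y_i\|\le R$, and that all $\mathbf y_i$ lie in a subspace $\mathcal Y$ of dimension $k$. Let $\ell$ be the number of directions admitted by time $m$, and let
$$T=\sum_{j=1}^\ell\tau_j,\qquad n=k+\Big\lfloor\frac{26k}{\epsilon}\ln\Big(1+\frac{3mR^2}{\epsilon k\theta}\Big)\Big\rfloor.\tag{4}$$
We first show that few directions are admitted.

**Lemma 1.** *We have $\ell+k\le n$.*

*Proof.* Let $s=mR^2/(k\theta)$. Since $\tau_j=\mathbf u_j^\top C(t_j)\mathbf u_j$, we have $T\le\operatorname{Tr}C(m)\le sk\theta$. The inequality of arithmetic and geometric means gives $V(t)\le1+s$. By Eq. (3),
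$$\delta k\theta\big((1+\beta)^\ell-1\big)=\sum_{j=1}^\ell\tau_0(1+\beta)^j=\sum_{j=1}^\ell\tau_jV(t_j)\le(1+s)sk\theta .$$
Thus $(1+\beta)^\ell\le(1+s/\delta)^2$. The claim follows from $1/\delta\le3/\epsilon$ and $1/\ln(1+\beta)\le1+1/\beta\le13k/\epsilon$. ∎

Extend $\mathbf u_1,\dots,\mathbf u_\ell$ to an orthonormal basis $\mathbf u_1,\dots,\mathbf u_{\ell'}$ of $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_\ell)+\mathcal Y$. Then $\ell'\le\ell+k\le n$. Put $t_j=m$ for $j>\ell$. The part of the stream filtered out along $\mathbf u_j$ is the function
$$\rho_j(t)=\langle\mathbf u_j,\mathbf x(t)\rangle\,\mathbf 1[t\le t_j]\in L^2[0,m].$$
For $j\le j'\le\ell$, both $\mathbf u_j$ and $\mathbf u_{j'}$ lie in the kernel of $\Pi_{j-1}$. The eigenvector equation therefore gives
$$\int\rho_j\rho_{j'}=\mathbf u_{j'}^\top C(t_j)\mathbf u_j=\tau_j\,\mathbf 1[j=j'].\tag{5}$$
No further direction is admitted by time $m$, so
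$$\int\rho_j^2\le\frac{\tau_0(1+\beta)^{\ell+1}}{V(m)}\le(1+\beta)\tau_\ell\qquad(j>\ell).\tag{6}$$

Write $\Lambda=\Lambda_n(N)$ and $\gamma=\theta+\Lambda/k$. On the space $\mathcal Y$ define the operators
$$M_j=\gamma I+\int_0^{t_j}\mathbf y(t)\mathbf y(t)^\top dt .$$
The algorithm cannot observe them. The next lemma shows that $V$ nevertheless controls their growth, with an error that does not accumulate.

**Lemma 2.** *There are $\zeta_0,\dots,\zeta_\ell\in[-k,k]$ such that, for $1\le j\le\ell$,*
$$\ln\frac{\det M_j}{\det M_{j-1}}\le k\ln\frac{V(t_j)}{V(t_{j-1})}+\zeta_j-\zeta_{j-1}.$$

*Proof.* Define $\zeta_j=\ln\det M_j-\sum_{a\le k}\ln(\gamma+\lambda_a(C(t_j)))$. The eigenvalues of $C(t)$ are nondecreasing, and $\frac{\gamma+c}{\gamma+b}\le\frac{\theta+c}{\theta+b}$ whenever $c\ge b\ge0$. This gives the displayed inequality.

To bound $\zeta_j$, let $w_i$ be the length of $(i-1,i]\cap[0,t_j]$. Let $X$ and $Y$ have columns $\sqrt{w_i}\,\mathbf x_i$ and $\sqrt{w_i}\,\mathbf y_i$. Then
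$$\zeta_j=\sum_{a\le k}\Big[\ln(\gamma+\sigma_a(Y)^2)-\ln(\gamma+\sigma_a(X)^2)\Big].$$
Since $(X-Y)(X-Y)^\top\preceq N$, Mirsky's inequality gives $\sum_{a\le k}(\sigma_a(X)-\sigma_a(Y))^2\le\Lambda\le k\gamma$. The map $\sigma\mapsto\ln(\gamma+\sigma^2)$ is $\gamma^{-1/2}$-Lipschitz. By Cauchy–Schwarz, $|\zeta_j|\le\gamma^{-1/2}\sqrt k\sqrt{k\gamma}=k$. ∎

The key step bounds the correlations $\mathbf z_j=\int\rho_j(t)\mathbf y(t)\,dt\in\mathcal Y$ between the signal and what is filtered out.

**Lemma 3.** *We have $\sum_{j=1}^{\ell'}\mathbf z_j^\top M_j^{-1}\mathbf z_j\le\delta T+\delta^2k\theta$.*

*Proof.* For $0\le j\le\ell$ let $Z_j=\sum_{a=1}^j\mathbf z_a\mathbf z_a^\top/\tau_a$. By Eq. (5), the functions $\rho_a/\sqrt{\tau_a}$ with $a\le j$ are orthonormal, and they are supported on $[0,t_j]$. For $\mathbf v\in\mathcal Y$, Bessel's inequality gives $\mathbf v^\top Z_j\mathbf v\le\int_0^{t_j}\langle\mathbf v,\mathbf y\rangle^2$. Hence $Z_j\preceq M_j$ and $\phi_j:=\operatorname{Tr}(M_j^{-1}Z_j)\in[0,k]$.

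For $1\le j\le\ell$, put $h_j=\mathbf z_j^\top M_j^{-1}\mathbf z_j/\tau_j$. Then
$$\begin{aligned}
h_j&=\phi_j-\phi_{j-1}+\operatorname{Tr}\big[(M_{j-1}^{-1}-M_j^{-1})Z_{j-1}\big]\\
&\le\phi_j-\phi_{j-1}+\operatorname{Tr}\big[I-M_j^{-1}M_{j-1}\big]\\
&\le\phi_j-\phi_{j-1}+\ln\frac{\det M_j}{\det M_{j-1}} .
\end{aligned}$$
The first inequality uses $M_{j-1}^{-1}\succeq M_j^{-1}$ and $Z_{j-1}\preceq M_{j-1}$. The second applies $1-x\le-\ln x$ to the eigenvalues of $M_j^{-1}M_{j-1}$.

Let $\psi_j=3k-\phi_j-\zeta_j\in[k,4k]$ and $\omega_j=V(t_j)/V(t_{j-1})\ge1$. By Lemma 2,
$$h_j\le\psi_{j-1}-\psi_j+k(\omega_j-1)\le\omega_j\psi_{j-1}-\psi_j .$$
The threshold rule gives $\tau_j\omega_j=(1+\beta)\tau_{j-1}$. Multiplying by $\tau_j$ and summing, we obtain
$$\begin{aligned}
\sum_{j=1}^\ell\tau_jh_j&\le(1+\beta)(\tau_0\psi_0-\tau_\ell\psi_\ell)+\beta\sum_{j=1}^\ell\tau_j\psi_j\\
&\le4k\big((1+\beta)\tau_0+\beta T\big)-k(1+\beta)\tau_\ell\\
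&=\delta^2k\theta+\delta T-k(1+\beta)\tau_\ell .
\end{aligned}$$

For $j>\ell$, Cauchy–Schwarz gives $\mathbf z_j\mathbf z_j^\top\preceq(\int\rho_j^2)M_j$. By Eq. (6), $\mathbf z_j^\top M_j^{-1}\mathbf z_j\le(1+\beta)\tau_\ell$. There are at most $k$ such indices, so the negative term above covers them. ∎

We can now prove the main result.

**Theorem 1.** *Let $\mathbf x_i=\mathbf y_i+\boldsymbol\nu_i$ for $i=1,\dots,m$, where $\|\mathbf x_i\|,\|\mathbf y_i\|\le R$ and the $\mathbf y_i$ span at most $k$ dimensions. With $n$ as in Eq. (4), VST chooses orthogonal projections of rank at most $n-k$, and*
$$\sum_{i=1}^m\|P_i\mathbf x_i-\mathbf y_i\|^2\le kR^2+\epsilon k\theta+(1+\epsilon)\sum_{j=1}^n\lambda_j(N).$$
*In particular, for $\theta=R^2$, Eq. (2) holds simultaneously for all orthogonal projections $Q$ of rank at most $k$.*

*Proof.* Sums over $j$ run from $1$ to $\ell'$. Let $\mathbf v_j$ be the projection of $\mathbf u_j$ onto $\mathcal Y$, so that $\sum_j\|\mathbf v_j\|^2=k$.

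The error $P_i\mathbf x_i-\mathbf y_i$ lies in the span of the $\mathbf u_j$. Its coordinate along $\mathbf u_j$ is $\langle\mathbf u_j,\boldsymbol\nu_i\rangle$ if $t_j\le i-1$, and $-\langle\mathbf u_j,\mathbf y_i\rangle$ otherwise. We compare $L$ with
$$F=\sum_j\Big[\int_0^{t_j}\langle\mathbf u_j,\mathbf y\rangle^2+\int_{t_j}^m\langle\mathbf u_j,\boldsymbol\nu\rangle^2\Big].$$
A pair $(i,j)$ contributes equally to $L$ and $F$ unless $i-1<t_j<i$. For each $j$ there is at most one such round, and it contributes $\langle\mathbf v_j,\mathbf y_i\rangle^2\le R^2\|\mathbf v_j\|^2$ to $L$. Therefore
$$L\le kR^2+F.\tag{7}$$

On $[0,t_j]$ we have $\langle\mathbf u_j,\mathbf y\rangle^2-\langle\mathbf u_j,\boldsymbol\nu\rangle^2=2\rho_j\langle\mathbf v_j,\mathbf y\rangle-\rho_j^2$. Ky Fan's principle and Eq. (5) then give
$$F=\sum_j\Big[\mathbf u_j^\top N\mathbf u_j+2\langle\mathbf v_j,\mathbf z_j\rangle-\int\rho_j^2\Big]\le\Lambda+2\sum_j\langle\mathbf v_j,\mathbf z_j\rangle-T.\tag{8}$$
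We bound each cross term by $2\langle\mathbf v_j,\mathbf z_j\rangle\le\delta\,\mathbf v_j^\top M_j\mathbf v_j+\delta^{-1}\mathbf z_j^\top M_j^{-1}\mathbf z_j$, and note that
$$\sum_j\mathbf v_j^\top M_j\mathbf v_j=k\gamma+\sum_j\int_0^{t_j}\langle\mathbf u_j,\mathbf y\rangle^2\le k\theta+\Lambda+F .$$
When this and Lemma 3 are substituted into Eq. (8), $T$ cancels and we are left with
$$F\le\Lambda+\delta(k\theta+\Lambda+F)+\delta k\theta .$$
Since $\frac{1+\delta}{1-\delta}=1+\epsilon$ and $\frac{2\delta}{1-\delta}=\epsilon$, we get $F\le(1+\epsilon)\Lambda+\epsilon k\theta$. Eq. (7) completes the proof. ∎

Two extreme cases illustrate the bound. If the noise occupies at most $n$ directions, Eq. (2) agrees with Eq. (1) for rank $k$, up to the factor $1+\epsilon$. At the other extreme, let $m=d^2$, present each standard basis vector $d$ times, and take $Q=0$. Unregularized GST passes every occurrence but the first and suffers loss $m-\sqrt m$. VST with $k=\epsilon=\theta=1$ suffers $O(\sqrt m\log m)$.

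The second example also explains why a rank bound is needed. On this stream, the losses of any algorithm against $Q=0$ and $Q=I$ add up to at least $m/2$. An algorithm that satisfies Eq. (1) for $Q=I$ must therefore suffer linear loss against $Q=0$.

Theorem 1 covers switching subspaces as well. If $\mathbf y_i=Q_i\mathbf x_i$ and the ranges of the projections $Q_i$ together span at most $k$ dimensions, the bound holds regardless of the number of switches.

## 3 Self-Tuning Algorithm

A larger $\theta$ reduces $n$ but increases the term $\epsilon k\theta$. We now balance the two without knowledge of the noise or of $m$. From here on we return to the model $\mathbf y_i=Q\mathbf x_i$.

Fix $\epsilon=1$, and let $n(\theta,i)$ be the value of $n$ in Eq. (4) with $i$ in place of $m$. Define
$$\Gamma_n(A)=\sum_{j=k+1}^{k+n}\lambda_j(A).$$
The algorithm starts VST with $\theta=R^2$. Before round $i$, as long as
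$$\Gamma_{n(\theta,i)}\big(C(i-1)\big)>k\theta,\tag{9}$$
it doubles $\theta$ and starts a fresh copy of VST. Each copy sees only the points that arrive after it starts, whereas $C$ in Eq. (9) refers to the whole stream.

### 3.1 Analysis

For a nonincreasing nonnegative sequence $\mu=(\mu_1,\mu_2,\dots)$, write $\Lambda_r(\mu)=\sum_{j\le r}\mu_j$ and
$$\Phi(\mu)=\inf_{r\in\{0,1,2,\dots\}}\Big\{\Lambda_r(\mu)+mR^2e^{-r/k}\Big\}.$$

**Theorem 2.** *For every input sequence and every orthogonal projection $Q$ of rank at most $k$, the self-tuning algorithm satisfies*
$$L\le12kR^2+1538\,\Phi(\lambda(N)).$$

*Proof.* Let epoch $p\in\{0,\dots,p^*\}$ consist of the rounds played with $\theta_p=2^pR^2$. Let $N_p$ be the noise covariance of epochs $0,\dots,p$, with $N_{-1}=0$.

Suppose that epoch $p$ is nonempty and ends with round $i$, and let $n=n(\theta_p,i)$. By Theorem 1, its loss is at most $2k\theta_p+2\Lambda_n(N_p-N_{p-1})$. Apply Ky Fan's principle to the span of $k$ leading eigenvectors of $N_{p-1}$ and $n$ leading eigenvectors of $N_p-N_{p-1}$. This gives
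$$\Lambda_k(N_{p-1})+\Lambda_n(N_p-N_{p-1})\le\Lambda_{k+n}(N_p)=\Lambda_k(N_p)+\Gamma_n(N_p).$$
One round decreases no eigenvalue of $C$ and adds at most $R^2$ to their sum. Since Eq. (9) was false when round $i$ was played, interlacing yields
$$\Gamma_n(N_p)\le\Gamma_n(C(i))\le\Gamma_n(C(i-1))+R^2\le2k\theta_p .$$
The loss of epoch $p$ is thus at most $6k\theta_p+2\Lambda_k(N_p)-2\Lambda_k(N_{p-1})$. This also holds for empty epochs. Summing over $p$,
$$L\le12k\theta_{p^*}+2\Lambda_k(N).\tag{10}$$

Fix $r$ and let $\varphi=\Lambda_r(N)+mR^2e^{-r/k}$. We show that $L\le12kR^2+1538\varphi$. If $r<k$, then $L\le mR^2\le e\varphi$, because $P_i-Q$ has operator norm at most one. If $r\ge k$ and $p^*=0$, Eq. (10) suffices.

Otherwise $r\ge k$, and $\theta=\theta_{p^*}/2$ satisfied Eq. (9) in some round. By monotonicity and interlacing,
$$k\theta<\Gamma_{n(\theta,m)}(C(m))\le\Lambda_{n(\theta,m)}(N).$$
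Either $k\theta\le mR^2e^{-r/k}$, or $n(\theta,m)\le k+26k\ln(4e^{r/k})\le64r$ and hence $k\theta\le64\Lambda_r(N)$. In both cases $k\theta_{p^*}\le128\varphi$, and Eq. (10) gives $L\le1538\varphi$. ∎

## 4 Lower Bounds

We now show that both loss bounds are tight. The adversary reveals the subspace one coordinate at a time, and repeats each partial description until the hidden remainder has caused a prescribed loss. Lemma 4 and Theorem 3 hold for every *causal* algorithm. Such an algorithm may randomize and may output any vector after seeing $\mathbf x_1,\dots,\mathbf x_i$. Sequences shorter than $m$ are padded with zeros.

**Lemma 4.** *Let $q\in(0,1)$, $\alpha\in(0,1]$ and $\kappa=\frac{1-q}{1+q}$. Let $r,J$ be positive integers with $r\le kJ$ and $r+k\le d$. Let $g_1\ge\dots\ge g_r>0$ have sum $G$. There is a random projection $Q$ of rank $k$, together with a random sequence of fewer than*
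$$r+\frac{2G}{\alpha q^{2(J-1)}R^2}$$
*points of norm at most $R$, such that:*

*(a) $N$ always has rank $r$ and trace $G$, and $\kappa g_j\le\lambda_j(N)\le g_j/\kappa$ for $j\le r$;*

*(b) every causal algorithm has expected loss at least $G/(1+\alpha)$.*

*Proof.* Split the $g_j$ into $k$ possibly empty groups of size at most $J$. A group of size $h$ receives $h+1$ coordinates of its own and contributes one dimension to the range of $Q$. The groups are independent and are presented one after another. We describe one group, relabelling its numbers $g_1,\dots,g_h$.

Let $c_0=0$, $c_{h+1}=1$, and $c_b=1/(1+\alpha q^{2(b-1)})$ for $1\le b\le h$. With independent uniform signs $\xi_a$, define the unit vectors
$$\mathbf w_b=\frac1{\sqrt{c_b}}\sum_{a=1}^b\xi_a\sqrt{c_a-c_{a-1}}\;\mathbf e_a\qquad(1\le b\le h+1).$$
For $b\le b'$ we have $\langle\mathbf w_b,\mathbf w_{b'}\rangle=\sqrt{c_b/c_{b'}}$. The group contributes the direction $\mathbf w=\mathbf w_{h+1}$ to $Q$.

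For $b=1,\dots,h$, put $E_b=g_b/(1-c_b)$. Stage $b$ presents $\lceil E_b/R^2\rceil$ copies of $s_b\mathbf w_b$, where $s_b\in(0,R]$ makes their squared norms sum to $E_b$. The bound on the length follows from $1-c_b\ge\alpha q^{2(J-1)}/2$.

In stage $b$ the clean point is $s_b\sqrt{c_b}\,\mathbf w$. The signs $\xi_{b+1},\dots,\xi_{h+1}$ are independent of everything seen so far. Any output therefore has expected squared error at least $s_b^2c_b(1-c_b)$. The stage costs at least $c_bg_b\ge g_b/(1+\alpha)$, which proves (b).

Stage $b$ adds $g_b\mathbf n_b\mathbf n_b^\top$ to $N$, where $\mathbf n_b=(\mathbf w_b-\sqrt{c_b}\,\mathbf w)/\sqrt{1-c_b}$. For $b\le b'\le h$,
$$\langle\mathbf n_b,\mathbf n_{b'}\rangle=\sqrt{\frac{c_b(1-c_{b'})}{c_{b'}(1-c_b)}}=q^{\,b'-b}.$$
In particular $\operatorname{Tr}N=G$. The nonzero eigenvalues of $N$ are those of $D^{1/2}KD^{1/2}$, where $D$ is diagonal with entries $g_j$ and $K$ is block diagonal with blocks $(q^{|b-b'|})$. Each block is a Toeplitz matrix [11] whose symbol $(1-q^2)/(1-2q\cos x+q^2)$ takes values in $[\kappa,1/\kappa]$. Hence $\kappa D\preceq D^{1/2}KD^{1/2}\preceq D/\kappa$, which proves (a). ∎

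Taking $q$ close to one shows how many eigenvalues a bound must contain.

**Theorem 3.** *Let $0<\epsilon\le1/12$ and $B\ge kR^2$. Let $J$ be a positive integer with*
$$J\le\frac1{27\epsilon}\ln\frac{\epsilon^2mR^2}{5B}\qquad\text{and}\qquad k(J+1)\le d .$$
*If $n\le kJ/2$, then for every causal algorithm there are a sequence of $m$ points of norm at most $R$ and a projection $Q$ of rank $k$ such that $\mathbb E L>B+(1+\epsilon)\Lambda_n(N)$.*

*Proof.* Apply Lemma 4 with $\alpha=\epsilon$, $q=\frac{1-6\epsilon}{1+6\epsilon}$, $r=kJ$, and equal $g_j$ with sum $G=2B/\epsilon$. Then $\kappa=6\epsilon\le1/2$. By convexity $\ln\frac{1+\kappa}{1-\kappa}\le2\kappa\ln3$, so $q^{-2}\le e^{27\epsilon}$. Using $k\le B/R^2$ and $J\le e^{27\epsilon J}/(27\epsilon)$, the length of the sequence is at most
$$kJ+\frac{4Be^{27\epsilon J}}{\epsilon^2R^2}\le\frac{5Be^{27\epsilon J}}{\epsilon^2R^2}\le m .$$
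By (a), $\Lambda_n(N)\le G-(r-n)\kappa G/r\le(1-3\epsilon)G$. Thus $B+(1+\epsilon)\Lambda_n(N)\le(1-\frac32\epsilon)G$ for every realization. By (b), some realization has $\mathbb EL\ge G/(1+\epsilon)\ge(1-\epsilon)G$. ∎

To compare with Eq. (2), let $\epsilon\le1/12$, $m/k\ge\epsilon^{-4}$, $d\ge2k$ and $B=(1+\epsilon)kR^2$. The argument of the logarithm is then at least $(m/k)^{1/4}$, so we may take $J=\lfloor\min\{d/k-1,\ \ln(m/k)/(108\epsilon)\}\rfloor\ge1$. The least $n$ for which the loss bound in Eq. (2) is achievable is therefore
$$\Theta\Big(\min\Big\{d,\ \frac k\epsilon\ln\frac mk\Big\}\Big).$$
Choosing $\epsilon=(m/k)^{-1/4}$ shows that, in high dimension, a leading constant of exactly one forces $n$ to grow polynomially in $m$.

Taking $q=1/2$ instead leads to the minimax loss for each spectrum.

**Theorem 4.** *Let $m\ge k$ and $1\le s\le\min\{m,d-k\}$. Let $\mu_1\ge\dots\ge\mu_s>0$, with $\mu_j=0$ for $j>s$. Consider all pairs of a sequence of $m$ points of norm at most $R$ and a projection $Q$ of rank at most $k$ such that $\lambda_j(N)\le\mu_j$ for all $j$. Let $L^*$ be the minimax expected loss on this class, over possibly randomized algorithms that choose $P_i$ before seeing $\mathbf x_i$. Then, with universal constants,*
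$$L^*=\Theta\Big(\min\Big\{\sum_j\mu_j,\ \ kR^2+\Phi(\mu)\Big\}\Big).$$

*Proof.* For the upper bound, use either $P_i=I$ or Theorem 2. For the lower bound, write $\Phi=\Phi(\mu)\in(0,mR^2]$. We use two adversaries.

Let $J\ge1$ be the least integer with $mR^24^{-J}\le\Phi/2$. Then $4^J\Phi\le8mR^2$. Evaluating the infimum in $\Phi$ at $2kJ$ shows that $\Lambda_{2kJ}(\mu)\ge\Phi/2$. Hence $r=\min\{kJ,\lceil s/2\rceil\}$ satisfies $\Lambda_r(\mu)\ge\Phi/4$. Apply Lemma 4 with $q=1/2$, $\alpha=1$ and
$$g_j=\frac{\Phi}{12\Lambda_r(\mu)}\,\mu_j\le\frac{\mu_j}{3}\qquad(j\le r).$$
Here $G=\Phi/12$ and $\kappa=1/3$, so $\lambda_j(N)\le\mu_j$. The length is less than $\lceil m/2\rceil+m/3<m+1$. The instance therefore belongs to the class, and
$$L^*\ge\Phi/24.\tag{11}$$

For the second adversary, let $G'=\min\{kR^2,\sum_j\min(\mu_j,R^2)\}$, and choose $0\le g_j\le\min(\mu_j,R^2)$ with sum $G'$. In round $j\le s$, independently with probability $g_j/(2R^2)\le1/2$, present the signal point $R\mathbf e_j$. Otherwise present the noise point $\sqrt{g_j}\,\mathbf e_j$. Stop once $k$ signal points have appeared, and let $Q$ project onto the span of the signal points. Then $N\preceq\operatorname{diag}(\mu_1,\dots,\mu_d)$, so the instance belongs to the class.

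The signal probabilities sum to at most $k/2$. By Markov's inequality, each round $j\le s$ is reached with probability at least $1/2$. Given that it is reached, and given $P_j$, its expected loss is at least
$$\frac{g_j}2\Big(\|P_j\mathbf e_j-\mathbf e_j\|^2+\|P_j\mathbf e_j\|^2\Big)\ge\frac{g_j}4 .$$
Hence
$$L^*\ge G'/8.\tag{12}$$

It remains to combine the two bounds. If $\mu_k\ge R^2$ then $G'=kR^2$, and otherwise $G'\ge\min\{kR^2,\sum_{j>k}\mu_j\}$. Also $\min\{kR^2,\Lambda_k(\mu)\}\le e\Phi$, because $m\ge k$. It follows that $\min\{kR^2,\sum_j\mu_j\}\le G'+e\Phi$. By Eqs. (11) and (12),
$$\min\Big\{\sum_j\mu_j,\ kR^2+\Phi\Big\}\le G'+(e+1)\Phi\le98L^*.\qquad∎$$

For a flat spectrum $\mu_1=\dots=\mu_s=\bar\mu$ with $R^2\le\bar\mu\le mR^2/(2k)$, the theorem gives
$$L^*=\Theta\Big(\bar\mu\,\min\Big\{s,\ k\ln\frac{mR^2}{k\bar\mu}\Big\}\Big).$$
On this class Eq. (1) gives $kR^2+s\bar\mu$, and the batch loss is at most $5k\bar\mu$ [8]. For large $s$, the price of de-noising online is thus the logarithm of the signal-to-noise ratio.

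Several questions remain. We have not optimized the numerical constants. Our algorithms store a full covariance matrix and compute eigenvalues in every round, so they are more expensive than GST, and it would be useful to obtain the same bounds from a small sketch. We also do not know the optimal loss when the subspace drifts continuously.
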